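# A Discontinuous Phase Transition in the Fixed-Point Minimum Error Entropy Algorithm with Many Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Known uniqueness guarantees for the fixed-point minimum error entropy (MEE) algorithm require a large kernel bandwidth. We determine what happens when the bandwidth is reduced. The setting is linear regression with $m$ Gaussian inputs and $N$ independent samples, where $N^{1/3}\ll m\ll N$. The noise is independent of the inputs and has a density $p$ with $(\log p)''$ bounded. The critical bandwidth is given by $\sigma_c^2=m\max p/(\mathrm eN\int p'^2)$. The following holds with probability tending to one, within any fixed distance of the true weights. For bounded bandwidths above $(1+\varepsilon)\sigma_c$, there is exactly one fixed point. It minimizes the entropy globally and attracts every initial point. At any fixed fraction of $\sigma_c$, the algorithm still converges, but every attracting fixed point has spurious ripples in its error density. Across the threshold, the squared weight error jumps by $\sigma_c^2$. At a sufficiently small fixed fraction of $\sigma_c$, there are exponentially many attracting fixed points.

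**Keywords:** minimum error entropy (MEE); fixed-point algorithm; kernel bandwidth; phase transition; Kac–Rice formula

**MSC Codes:** 62B10; 62J05; 60B20

## 1. Introduction

The minimum error entropy (MEE) criterion trains a model by concentrating a kernel density estimate of its errors [1,2]. It is intended for noise that is heavy-tailed, skewed or multimodal. For a linear model, the stationarity equation can be solved by a fixed-point iteration [3] whose only parameter is the kernel bandwidth $\sigma$. A very large bandwidth reduces MEE to least squares, so one wants to know how small $\sigma$ can be and what goes wrong beyond that point.

Zhang et al. [4] showed that the iteration is a contraction on a ball when $\sigma$ exceeds a data-dependent value, and they asked for a tighter condition. Related conditions exist for correntropy [5] and for the MEE Kalman filter [6]. Gradient descent for MEE is known to converge at large bandwidths [7]. Consistency of the global minimizer has been proved for several bandwidth regimes [8], but that analysis does not describe the other stationary points.

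More is known about risks that are sums of one fixed loss over the samples. Uniform convergence transfers the population landscape to the sample when $N\gtrsim m\log m$ [9], where $m$ is the number of weights and $N$ the sample size. The Kac–Rice formula gives finer information for Gaussian inputs [10–12]. These results do not cover MEE with a small bandwidth, where the errors interact and the effective loss is itself fitted to the data.

We show that this interaction causes a discontinuous transition. Suppose the input vectors are independent and Gaussian, $N^{1/3}\ll m\ll N$, and the noise is independent of the inputs with $(\log p)''$ bounded. Put

$$\sigma_c^2=\frac mN\cdot\frac{\|p\|_\infty}{\mathrm e\int p'(x)^2dx},\tag{1}$$

where $\mathrm e$ is Euler's number. In any fixed ball around the true weights, with probability tending to one:

- If $\sigma$ is bounded and $\liminf\sigma/\sigma_c>1$, the fixed point is unique, globally optimal and reached from every initial point. We find its error and local convergence rate exactly (Theorem 1).
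- If $\sigma/\sigma_c\to\theta\in(0,1)$, every attracting fixed point has a rippled error density. As $\theta\uparrow1$, its squared weight error exceeds the value just above the threshold by $\sigma_c^2$ (Theorem 2).
- If $\theta$ is small enough, there are at least $\theta^{-m/4}$ attracting fixed points (Theorem 3).

Informally, $m$ weights can lower the entropy by arranging the errors in a faint comb of period $2\pi\sigma$. At $\sigma_c$, this gain equals the cost of moving away from the true weights.

We use Kac–Rice counting as in [10–12]. The exponent that emerges is the one known for a Gaussian random landscape in a quadratic well [13]. Proving uniqueness by controlling the Hessian at all critical points follows work on spin glasses [14], and our stability criterion is a form of the outlier transition for low-rank perturbations [15].

Section 2 describes the model and the algorithm. Section 3 proves the three theorems, Section 4 evaluates them for three noise laws, and Section 5 concludes.

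## 2. Fixed-Point MEE Algorithm

Let $d(i)=W_*^TX(i)+v(i)$ for $i=1,\dots,N$, with $W_*\in\mathbb R^m$. We assume the following as $N\to\infty$.

**(A1)** The $X(i)$ are i.i.d. Gaussian with nonsingular covariance $\Sigma$. The $v(i)$ are i.i.d. and independent of the inputs. Their density $p$ is fixed, positive and $C^2$, with $|(\log p)''|\le K$.

**(A2)** $m/N\to0$ and $m^3/N\to\infty$.

**(A3)** The bandwidth $\sigma=\sigma_N$ is deterministic and bounded, and $\liminf\sigma/\sigma_c>0$.

The noise needs no symmetry, unimodality or moments. Finite Gaussian mixtures and the logistic, Student and Cauchy laws all qualify.

The algorithm uses only differences of samples and commutes with linear changes of coordinates. We therefore take $X(i)\sim\mathcal N(0,I)$ and $W_*=0$. In the original coordinates, the squared Euclidean norm $|W|^2$ is the squared weight error $(W-W_*)^T\Sigma(W-W_*)$. We write $\|\cdot\|$ for the $L^2(\mathbb R)$ norm of a function and the operator norm of a matrix.

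Let $\mathbf X$ have rows $X(i)^T$, so that the error vector is $e=v-\mathbf XW$. Let $\kappa_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. Minimizing the quadratic Rényi entropy means maximizing

$$V(W)=\|\hat p\|^2=\frac1{N^2}\sum_{i,j}k_{ij},\qquad \hat p=\frac1N\sum_i\kappa_\sigma(\cdot-e_i),\qquad k_{ij}=\kappa_{\sigma\sqrt2}(e_i-e_j).\tag{2}$$

With $X_{ij}=X(i)-X(j)$, the algorithm of [3,4] is $W_{k+1}=f(W_k)$, where

$$f=\mathbf R^{-1}\mathbf P,\qquad \mathbf R=\frac1{N^2}\sum_{i,j}k_{ij}X_{ij}X_{ij}^T,\qquad \mathbf P=\frac1{N^2}\sum_{i,j}k_{ij}(d(i)-d(j))X_{ij}.\tag{3}$$

Almost surely the $X_{ij}$ span $\mathbb R^m$, so $\mathbf R\succ0$ everywhere. Since $f(W)=W+2\sigma^2\mathbf R^{-1}\nabla V$, the fixed points are the critical points of $V$.

Put $q=\kappa_\sigma*\hat p$, and define the following functions of $e$:

$$\psi_i=\frac{q'(e_i)}N,\qquad D=\operatorname{diag}\Big(-\frac{q''(e_i)}N\Big),\qquad G_{ij}=\frac{\langle\kappa_\sigma'(\cdot-e_i),\kappa_\sigma'(\cdot-e_j)\rangle}{N^2}.\tag{4}$$

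Differentiation gives

$$\nabla V=-2\mathbf X^T\psi,\qquad \nabla^2V=-2M,\qquad M=\mathbf X^T(D-G)\mathbf X.\tag{5}$$

At a fixed point, the Jacobian is

$$\nabla f=I-4\sigma^2\mathbf R^{-1}M=\frac{\mathbf R^{-1}}{2\sigma^2N^2}\sum_{i,j}k_{ij}(e_i-e_j)^2X_{ij}X_{ij}^T.\tag{6}$$

Its eigenvalues are real and nonnegative. We call the fixed point *attracting* if its spectral radius $\varrho$ is less than one, which is equivalent to $M\succ0$.

The first lemma uses the classical ascent argument for reweighted least squares.

**Lemma 1.** *Suppose that a set $\{V\ge c\}$ is compact, and that $\det M\ne0$ and $\psi\neq0$ at every fixed point in it. Then the algorithm converges within this set from each of its points. For Lebesgue-almost every such initial point, the limit is attracting.*

**Proof.** The kernel is a convex function of $(e_i-e_j)^2$. Its tangent inequality gives
$$V(f(W))-V(W)\ge\frac1{4\sigma^2}(f(W)-W)^T\mathbf R\,(f(W)-W).$$
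Thus the iterates remain in the set and the steps tend to zero. The limit set is connected and consists of fixed points. These are isolated, so the sequence converges.

Since $\psi\ne0$, the vector $e$ is not constant at a fixed point. The pairs with $e_i\ne e_j$ then form a connected graph, so (6) is invertible. Hence $\det\nabla f$ is a nonzero analytic function, and preimages of null sets under $f$ are null. A fixed point that is not attracting has an eigenvalue above one, so its local stable manifold is null. The union of the iterated preimages of these manifolds is also null. □

## 3. Convergence and Phase Transition of the Fixed-Point MEE

Write $p_t=p*\kappa_t$ and $p_0=p$, and define

$$U_\sigma=\|p_\sigma\|^2,\quad J_\sigma=\|p_\sigma'\|^2,\quad B_\sigma=\int(p_{\sigma\sqrt2}')^2p,\quad \Lambda_N=\frac{m\|p\|_\infty}{\mathrm eN\sigma^2}=J_0\frac{\sigma_c^2}{\sigma^2}.\tag{7}$$

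Set $\tau=\sqrt{m/N}$ and $L=\sqrt{\log(1/\tau)}$. Then $\sigma\ge c\tau$ and $N\tau^3\to\infty$. Constants $c,C$ do not depend on $N$, and "w.h.p." means with probability tending to one.

It suffices to work along subsequences on which $U_\sigma,J_\sigma,B_\sigma,\Lambda_N$ converge. Call the limits $U,J,B>0$ and $\Lambda\ge0$. If $\Lambda>0$, then $\sigma\to0$, $J=J_0$ and $B=B_0$.

Let $s=p'/p$. Integrating $p(x+t)\ge p(x)\exp(s(x)t-Kt^2/2)$ over $t$ shows that $p\exp(s^2/2K)$ is bounded. Hence $p|s|^j$ is bounded for each $j$, and $p,p',p''$ are bounded and square integrable. Integration by parts gives $\int s^2p<\infty$.

### 3.1. Uniform Estimates

We use the following consequence of Bousquet's inequality [16]. Let $\xi_i$ be i.i.d. in a separable Hilbert space, with $\|\xi\|\le b$ and $\mathbb E\langle\xi,g\rangle^2\le\nu^2\|g\|^2$ for all $g$. With probability at least $1-\mathrm e^{-x}$,

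$$\Big\|\frac1N\sum_i\xi_i-\mathbb E\xi\Big\|\le2\sqrt{\frac{\mathbb E\|\xi\|^2}N}+\nu\sqrt{\frac{2x}N}+\frac{4bx}N.\tag{8}$$

Standard Gaussian concentration and comparison inequalities are taken from [17]. In particular, $\|\mathbf X\|\le3\sqrt N$ w.h.p.

**Lemma 2.** *Let $k(t)$ be $\sigma^{1/2}\kappa_\sigma(\cdot-t)$, or $\sigma^{3/2}\kappa_\sigma'(\cdot-t)$, or the tensor square of either. For fixed $\beta$, w.h.p. and uniformly over $|W|\le\beta$,*

$$\Big\|\frac1N\sum_ik(e_i)-\mathbb Ek(e_1)\Big\|\le C\sqrt\sigma\,\tau L,\tag{9}$$

$$\Big\|\frac1N\sum_i\chi_ik(e_i)-\mathbb E\chi_1k(e_1)\Big\|\le C\tau L^2.\tag{10}$$

*Here $\chi_i$ may be $s(v(i))$, or $p'_{\sigma\sqrt2}(v(i))$, or $\omega^TX(i)$, uniformly over unit vectors $\omega$.*

**Proof.** The curve $k$ is bounded and $C/\sigma$-Lipschitz, and $\int|\langle k(t),k(t')\rangle|dt'\le C\sigma$. Schur's test gives $\int\langle k(t),g\rangle^2dt\le C\sigma\|g\|^2$. Integrating first over the noise, we may therefore take $\nu^2=C\sigma$ in (8), with or without the weights.

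Nets of mesh $\tau^4$ for $W$ and $\omega$ have logarithmic size $O(mL^2)$. On the event $\|\mathbf X\|\le3\sqrt N$, $\sum\chi_i^2\le CN$, passing to the nets costs $O(\tau^3)$. Applying (8) with $x=CmL^2$ proves (9). For (10), first clip $\chi_i$ at $\pm1/\tau$. This changes the average and its mean by $O(\tau)$, and (8) then applies with $b=C/\tau$. □

Put $r=|W|$. For fixed $W$, the errors are i.i.d. with density $p_r$. Define
$$\bar p=p_r*\kappa_\sigma,\qquad \delta=\hat p-\bar p,\qquad a=\|\delta'\|^2.$$
The number $a$ measures the ripples in the error density. From (9),

$$\|\delta\|\le C\tau L,\qquad a\le CL^2.\tag{11}$$

The tensor squares give, for $j=0,1$ and all $g\in L^2$,

$$\Big|\frac1N\sum_i(\sigma^j\kappa_\sigma^{(j)}*g)(e_i)^2-\int(\sigma^j\kappa_\sigma^{(j)}*g)^2p_r\Big|\le C\tau^{1/2}L\|g\|^2.\tag{12}$$

For $z\in\mathbb R^N$, let $\mathcal Kz=N^{-1}\sum_iz_i\kappa_\sigma(\cdot-e_i)$. The definitions and the dual form of (12) give

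$$\psi^Tz=\langle\hat p',\mathcal Kz\rangle,\qquad z^TGz=\|(\mathcal Kz)'\|^2,\qquad \|\mathcal Kz\|+\sigma\|(\mathcal Kz)'\|\le\frac{C|z|}{\sqrt N}.\tag{13}$$

**Lemma 3.** *For every $\beta>0$ there is $\beta'>\beta$ such that, w.h.p.:*

*(i) $\sup_{|W|\ge\beta'}V<\min_{|W|\le\beta}V$;*

*(ii) $W^T\nabla V(W)<0$ whenever $\tau^{1/3}\le|W|\le\beta'$.*

**Proof.** The slabs $\{(X,v):v-W^TX\in I\}$, with $I$ an interval, form a class of VC dimension $O(m)$. By the relative deviation inequality [18, Theorem 5.1], w.h.p. the empirical mass of every slab is at most twice its probability plus $C\tau^2L^2$. Integrating over the level sets of the kernel yields, for all $W$,

$$V(W)\le\sup q\le2\min(\|p\|_\infty,1/r)+o(1).\tag{14}$$

On $|W|\le\beta$, (11) gives $V=\|\bar p\|^2+o(1)\ge c$. This proves (i).

For (ii), use Lemma 2 with radius $\beta'$ and write $W=r\omega$. Gaussian integration by parts gives $\mathbb E\mathcal K(\mathbf X\omega)=r\bar p'$. Also $\langle\delta',\bar p'\rangle=-\langle\delta,\bar p''\rangle=O(\tau L)$. By (10), (11) and (13),
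$$-\tfrac12\omega^T\nabla V=\langle\hat p',\mathcal K(\mathbf X\omega)\rangle=r\big(\|\bar p'\|^2+o(1)\big)+O(\tau^{1/2}L^3).$$
This is positive for $\tau^{1/3}\le r\le\beta'$. □

We can now restrict attention to $r\le\tau^{1/3}$. Define
$$Q=N|\psi|^2,\qquad S^2=m\operatorname{tr}D^2,\qquad n=\psi/|\psi|,\qquad \mathbf s=(s(e_i))_{i\le N}.$$
Let $T$ be the self-adjoint operator on $L^2$ with $\langle g,Tg\rangle=\tau^2\int(\kappa_\sigma'*g)^2p_r$. Plancherel's theorem and $\max_tt^2\mathrm e^{-\sigma^2t^2}=1/(\mathrm e\sigma^2)$ give $0\preceq T\preceq\Lambda_NI$.

**Lemma 4.** *W.h.p. and uniformly over $r\le\tau^{1/3}$:*

*(a) $\operatorname{tr}D=J+a+o(1)$ and $m\|D\|=o(1)$. Moreover,*
$$S^2=\langle\delta',T\delta'\rangle+o(1),\qquad Q=B+\int(\kappa_\sigma*\delta')^2p_r+o(1).$$

*(b) $\operatorname{tr}G=o(1)$. For each fixed $k$, the $k$ largest eigenvalues of $mG$ are $\Lambda+o(1)$.*

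*(c) $|\mathbf s|\le C\sqrt N$, $\psi^T\mathbf s=J+o(1)$, $\mathbf s^TG\mathbf s=o(\tau^{-2})$ and $m\,n^TGn\le Ca+o(1)$.*

**Proof.** (a) We have $\operatorname{tr}D=\|\bar p'+\delta'\|^2$, where the cross term is $O(\tau L)$. Also $m\|D\|\le\tau^2\|\kappa_\sigma'\|\|\hat p'\|\le C\tau^{1/2}L$.

For $S$, write $q''=\kappa_\sigma*\bar p''+\kappa_\sigma'*\delta'$. The first term is bounded, and (12) applies to the second. For $Q$, apply (12) to $g=\hat p'$ and expand the square. The cross term is $-2\langle\kappa_\sigma*\delta,(p_r\,\kappa_\sigma*\bar p')'\rangle=O(\tau L)$.

(b) The trace is $C/(N\sigma^3)\to0$. Since $G$ is a Gram matrix, (12) shows that $mG$ has the same nonzero eigenvalues as an operator within $o(1)$ of $T$ in norm. This gives the upper bound.

If $\Lambda>0$, take $g=\phi\cos(x/\sigma)$ with $\phi$ smooth and compactly supported. Then $\sigma\kappa_\sigma'*g=-\mathrm e^{-1/2}\phi\sin(x/\sigma)+o(1)$ in $L^2$, so
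$$\frac{\langle g,Tg\rangle}{\|g\|^2}\to\Lambda\frac{\int\phi^2p}{\|p\|_\infty\int\phi^2}.$$
Let $\phi$ range over a $k$-dimensional space supported where $p$ is nearly maximal. The min–max principle gives the lower bound.

(c) Since $s$ is Lipschitz, $|\mathbf s-s(v)|\le C\tau^{1/3}\sqrt N$. Also $\mathbb E\mathcal Ks(v)=\bar p'$. Thus (10) and (13) give
$$\|\mathcal K\mathbf s-\bar p'\|\le C\tau^{1/3},\qquad \|(\mathcal K\mathbf s)'\|\le C\tau^{-2/3},$$
which prove the claims about $\mathbf s$.

By (12), the vector $N\psi$ differs from $(p'_{\sigma\sqrt2}(v(i)))_i$ by at most $C\sqrt N(\tau^{1/3}+\sqrt a)$. The function $(p\,p'_{\sigma\sqrt2})'$ is bounded in $L^2$. The same argument therefore gives $\tau\|(\mathcal KN\psi)'\|\le C(\tau^{1/3}+\sqrt a)$. Finally, $m\,n^TGn=\tau^2\|(\mathcal KN\psi)'\|^2/Q$. □

Call $(W,e)$ *regular* if $r\le\tau^{1/3}$ and if (11), (12), (14) and Lemma 4 hold, with fixed deterministic error bounds. These conditions involve only $W$ and $e$. For regular pairs, $c\le Q\le CL^2$.

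### 3.2. Gaussian Quadratic Forms

Let $\Gamma$ be a standard Gaussian matrix with $N$ rows and $m$ or $m-1$ columns, and let $H$ be deterministic and symmetric. The Hanson–Wright inequality and a net argument give, with probability at least $1-C\mathrm e^{-m}$,

$$\|\Gamma^TH\Gamma-(\operatorname{tr}H)I\|\le C(\sqrt m\|H\|_F+m\|H\|).\tag{15}$$

We also use Chevet's inequality $\mathbb E\|H\Gamma\|\le\|H\|_F+\sqrt m\|H\|$.

Let $\mu_{A,S}$ be the semicircle law with mean $A$ and variance $S^2$, which is a point mass if $S=0$. If $A>0$ and $A\ge2S$, let $\zeta$ be the larger root of $z^2-Az+S^2=0$. The standard semicircle integrals are

$$\int t^{-1}d\mu_{A,S}=\frac1\zeta,\qquad \int\log t\,d\mu_{A,S}=\log\zeta+\frac{S^2}{2\zeta^2}.\tag{16}$$

**Lemma 5.** *Suppose that $\operatorname{tr}H\to A>0$, $m\|H\|_F^2\to S^2$, $m\|H\|=O(1)$ and $m^2\operatorname{tr}|H|^3\to0$.*

*(i) For each Lipschitz $\phi$ and $\eta>0$, and all large $N$,*
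$$\mathbb P\Big(\Big|\frac1m\operatorname{tr}\phi(\Gamma^TH\Gamma)-\int\phi\,d\mu_{A,S}\Big|>\eta\Big)\le\mathrm e^{-cm^2}.$$

*(ii) Suppose also that, for every fixed $k$, the $k$ smallest eigenvalues of $mH$ tend to $-\Lambda<0$. If $\mathbb P(\Gamma^TH\Gamma\succeq0)\ge\mathrm e^{-Cm}$, then $A\ge2S$ and $\zeta\ge\Lambda$.*

**Proof.** Diagonalizing $H$ gives $\Gamma^TH\Gamma=\sum_jh_jz_jz_j^T$, with independent standard Gaussian vectors $z_j$.

(i) Following Lindeberg's method [19], replace each $z_jz_j^T-I$ in turn by a GOE matrix with the same covariance. Expand the resolvent at a fixed nonreal point to third order. Each replacement changes its expected normalized trace by at most $Cm^2|h_j|^3$, and these errors sum to $o(1)$. By Wigner's theorem, the mean spectral distribution tends to $\mu_{A,S}$. Its second moments are bounded, so the expectation of $m^{-1}\operatorname{tr}\phi(\Gamma^TH\Gamma)$ converges too.

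Gaussian concentration gives $\|H\Gamma\|_F\le S+1$ outside probability $\mathrm e^{-cm^2}$. For two matrices in this set, the nuclear norm of $\Gamma^TH\Gamma-\Gamma'^TH\Gamma'$ is at most $2(S+1)\|\Gamma-\Gamma'\|_F$. By Lidskii's inequality, the statistic is $C/m$-Lipschitz there. Gaussian concentration for a Lipschitz extension proves (i).

(ii) By (i), $\mu_{A,S}$ is supported on $[0,\infty)$, so $A\ge2S$. Remove the terms with the $k$ smallest $h_j$, and call the remaining sum $M_1$. Part (i) applies to $M_1$ with the same limit. If $\Gamma^TH\Gamma\succeq0$, then $M_1\succeq0$ and, for every $\eta>0$,
$$|h_j|\,z_j^T(M_1+\eta I)^{-1}z_j\le1,\qquad j=1,\dots,k.$$

Suppose that $\Lambda\int(t+\eta)^{-1}d\mu_{A,S}>1$ for some $\eta$. Condition on any $M_1\succeq0$ outside the exceptional event in (i). The $k$ inequalities are then independent. By Hanson–Wright, each has probability at most $\mathrm e^{-c'm}$, where $c'$ does not depend on $k$. Taking $k>C/c'$ gives a contradiction. Letting $\eta\downarrow0$ and using (16) gives $\Lambda\le\zeta$. □

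### 3.3. Counting the Fixed Points

For a regular pair, put $\Pi=I-nn^T$, and let $\mathbb P_{W,e}$ be the law of
$$\mathbf X=\Pi(\Gamma+\mathbf sW^T),$$
where $\Gamma$ is an $N\times m$ standard Gaussian matrix. Define
$$\Delta=\big(\mathbb E_{W,e}\big[|\det M|^4;\ \|\mathbf X\|\le3\sqrt N\big]\big)^{1/4}.$$

**Lemma 6.** *Almost surely, $\det M\ne0$ at every fixed point with $\psi\ne0$. Let $\mathcal B$ be a Borel set of triples $(W,e,\mathbf X)$. Let $\mathcal Z$ count the regular fixed points whose triple lies in $\mathcal B$, on the event $\|\mathbf X\|\le3\sqrt N$. For large $N$,*

$$\mathbb E\mathcal Z\le C\int\mathbb E_{e\sim p_r^{\otimes N}}\Big[1_{\rm reg}\Big(\frac N{2\pi Q}\Big)^{m/2}\exp\Big(-\frac{Nr^2(\psi^T\mathbf s)^2}{2Q}+CNr^3\Big)\Delta\,\mathbb P_{W,e}(\mathcal B)^{1/4}\Big]dW.\tag{17}$$

**Proof.** The $W$-derivative of $\mathbf X^T\psi(v-\mathbf XW)$ is $M$. For fixed $W$, the substitution $v=e+\mathbf XW$ preserves volume. It makes the map linear in $\mathbf X$, with normal Jacobian $|\psi|^m$. The map is thus a submersion where $\psi\ne0$, and the parametric form of Sard's theorem gives the first claim. The coarea formula gives
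$$\mathbb E\mathcal Z=\iint1_{\rm reg}|\psi|^{-m}\int_{\mathbf X^T\psi=0}1_{\mathcal B}\,1_{\|\mathbf X\|\le3\sqrt N}\,|\det M|\,\gamma(\mathbf X)\prod_ip(e_i+rx_i)\,d\mathbf X\,de\,dW.$$
Here $\gamma$ is the standard Gaussian density and $x=\mathbf XW/r$.

Write $\sum_i\log p(e_i+rx_i)=\sum_i\log p(e_i)+r\mathbf s^Tx+\rho(x)$. By (A1), $|\nabla\rho(x)|\le Kr^2|x|$. With $x'\sim\mathcal N(r\mathbf s,I)$,
$$\gamma(\mathbf X)\prod_ip(e_i+rx_i)=\prod_ip_r(e_i)\;\gamma(\mathbf X-\mathbf sW^T)\,\frac{\mathrm e^{\rho(x)}}{\mathbb E\mathrm e^{\rho(x')}},$$
because the two sides are proportional in $\mathbf X$ and have the same integral. On $\{\mathbf X^T\psi=0\}$, the factor $\gamma(\mathbf X-\mathbf sW^T)$ equals $(2\pi)^{-m/2}\exp(-r^2(n^T\mathbf s)^2/2)$ times the density of $\mathbb P_{W,e}$.

Under that law, $x$ is distributed as $\Pi x'$. We have
$$|\mathbb E\rho(\Pi x')-\mathbb E\rho(x')|\le Kr^2\,\mathbb E\big(|x'||n^Tx'|\big)\le C(1+Nr^3).$$
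Pisier's inequality [20] states that $\mathbb E\exp(F-\mathbb EF)\le\mathbb E\exp(\pi^2|\nabla F|^2/8)$ for a smooth function $F$ of a standard Gaussian vector. Apply it to $2\rho(\Pi x')$, and apply Jensen's inequality to the denominator. This gives
$$\frac{(\mathbb E\mathrm e^{2\rho(\Pi x')})^{1/2}}{\mathbb E\mathrm e^{\rho(x')}}\le\exp\big(C+CNr^3+CNr^4\big).$$
Hölder's inequality with exponents $2,4,4$ proves (17). □

Define

$$\Theta(a,S)=\int\log|t|\,d\mu_{J+a,S}-\log J-\frac{a^2}{2S^2},\tag{18}$$

where the last fraction is $0$ if $a=0$, and $+\infty$ if $S=0<a$. Also put $y=r^2J^2/(\tau^2Q)$. The next lemma reduces questions about all fixed points to the three numbers $a,S,y$.

**Lemma 7.** *Let $\mathcal B_N$ be Borel sets. Suppose that, with probability not tending to zero, some fixed point with $r\le\tau^{1/3}$ has its triple in $\mathcal B_N$. Then, along a subsequence, there are deterministic regular pairs $(W_N,e_N)$ for which $a,S,y$ have finite limits. The limits satisfy $y>0$, $S^2\le\Lambda a$ and*

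$$\Theta(a,S)-\frac{y-1-\log y}2\ \ge\ \limsup\frac{-\log\mathbb P_{W_N,e_N}(\mathcal B_N)}{4m}\ \ge\ 0.\tag{19}$$

**Proof.** We first bound the probability of a ripple. Put
$$\eta_N=(N\tau^3)^{-1/2}+\tau^{1/6},\qquad Z=\|(T+\eta_NI)^{-1/2}\delta'\|.$$
Regularity implies $Z^2\le z_N^2:=CL^2/\eta_N$.

For fixed $W$, apply (8) to $\xi_i=(T+\eta_NI)^{-1/2}\kappa_\sigma'(\cdot-e_i)$. We may take $\nu=1/\tau$ and $b=C\eta_N^{-1/2}\tau^{-3/2}$. Both $b/\sqrt N$ and $b\tau^2z_N^2$ tend to zero. Hence there is $\varepsilon_N\to0$ such that
$$\mathbb P(Z>z+\varepsilon_N)\le\mathrm e^{-mz^2/2}\qquad(0\le z\le z_N).$$
With $\tilde Z=(Z-\varepsilon_N)_+$, integration gives $\mathbb E[1_{\rm reg}\mathrm e^{m\tilde Z^2/2}]\le1+mz_N^2/2\le N^2$.

Now use polar coordinates in (17). The unit sphere has area at most $C\sqrt m(2\pi\mathrm e/m)^{m/2}$. Also $\psi^T\mathbf s=J+o(1)$, and $Nr^3=o(1)my$ because $rQ\to0$. Therefore

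$$\mathbb E\mathcal Z\le N^C\sup_{\rm reg}\Big\{\mathrm e^{-m\tilde Z^2/2}J^{-m}\,y^{(m-1)/2}\,\mathrm e^{m[1-(1-o(1))y]/2}\,\Delta\,\mathbb P_{W,e}(\mathcal B_N)^{1/4}\Big\}.\tag{20}$$

By hypothesis, $\mathbb E\mathcal Z\ge c$ along a subsequence. Choose $(W_N,e_N)$ for which the expression in braces is at least a negative power of $N$.

It remains to bound $\Delta$. Under $\mathbb P_{W,e}$, the compression of $M$ to $W^\perp$ is
$$M_\perp=\Gamma_\perp^TH\Gamma_\perp,\qquad H=\Pi(D-G)\Pi,$$
where $\Gamma_\perp$ is standard Gaussian. On $\|\mathbf X\|\le3\sqrt N$, the Schur complement formula gives, for fixed $\eta>0$,
$$|\det M|\le|\det(M+\mathrm i\eta I)|\le C_\eta N^2|\det(M_\perp+\mathrm i\eta I)|.$$

Suppose that $a$ and $S$ converge. Then $H$ satisfies the hypotheses of Lemma 5 with $A=J+a$. Indeed, $\Pi D\Pi-D$ has rank at most two and norm $o(1/m)$, while
$$m\|G\|_F^2\le m\|G\|\operatorname{tr}G\to0,\qquad m^2\operatorname{tr}|H|^3\le C\big(m\|D\|S^2+(m\|G\|)^2\operatorname{tr}G\big)\to0.$$
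Apply Lemma 5(i) to $\phi(t)=\log|t+\mathrm i\eta|$. The exceptional event is negligible by Cauchy–Schwarz, since $\mathbb E|\det(M_\perp+\mathrm i\eta I)|^8\le N^{Cm}=\mathrm e^{o(m^2)}$. Letting $\eta\downarrow0$ gives
$$\limsup\frac1m\log\Delta\le\int\log|t|\,d\mu_{J+a,S}.$$

If instead $a\to\infty$, the same argument for $H/a$ gives $\Delta\le(Ca)^m$. Since $Z^2\ge a/(\Lambda_N+\eta_N)\ge ca$, the expression in (20) would be exponentially small. So $a$ is bounded, and Lemma 4(a) gives $S^2\le\Lambda a$ in the limit. For the same reason, $y$ stays away from $0$ and $\infty$.

Finally, Cauchy–Schwarz gives $a^2\le Z^2(\langle\delta',T\delta'\rangle+\eta_Na)$, so $\liminf Z^2\ge a^2/S^2$. Taking logarithms in (20) proves (19). □

**Lemma 8.** *Let $A=J+a\ge2S>0$. If $\zeta>J$ and $\Theta(a,S)\ge0$, then $S^2>J\zeta$.*

**Proof.** Put $t=\zeta/J$. Substituting $a=\zeta-J+S^2/\zeta$ and (16) into (18) gives

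$$\Theta=\log t-1+\frac1t-\frac{J^2(t-1)^2}{2S^2}.\tag{21}$$

For $t>1$ we have $\log t<(t-1/t)/2$, so the first three terms sum to less than $(t-1)^2/(2t)$. Hence $S^2>J^2t$. □

### 3.4. Above the Critical Bandwidth

**Theorem 1.** *Assume (A1)–(A3) and $\liminf\sigma/\sigma_c>1$, and fix $\beta>0$. W.h.p., $f$ has exactly one fixed point $\hat W$ in the ball $|W|\le\beta$. It is the unique maximizer of $V$ on $\mathbb R^m$, and the algorithm converges to it from every point of the ball. At $\hat W$, with errors tending to zero in probability,*

$$|\hat W|^2=\frac mN\Big(\frac{B_\sigma}{J_\sigma^2}+o(1)\Big),\qquad \|\hat p'-p_\sigma'\|=o(1),\qquad 1-\varrho=\frac{2\sigma^2}{U_\sigma}\big(J_\sigma-\Lambda_N+o(1)\big).\tag{22}$$

**Proof.** The hypothesis gives $\Lambda<J$. Fix $\varepsilon>0$, and let $\mathcal B_N$ be the set on which at least one of
$$a,\qquad |r^2/\tau^2-B/J^2|,\qquad |\lambda_{\min}(M)-(J-\Lambda)|,\qquad \|\mathbf R-2UI\|$$
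exceeds $\varepsilon$. Suppose that the hypothesis of Lemma 7 holds, and take the limits it provides.

If $a>0$, then (19) forces $S>0$, and $S^2\le\Lambda a<Ja$. The polynomial $z^2-(J+a)z+S^2$ is then negative at $z=J$. Its roots therefore satisfy $S^2/\zeta<J<\zeta$, contrary to Lemma 8.

So $a=S=0$ and $\Theta=0$. By (19), $y=1$ and $\mathbb P_{W_N,e_N}(\mathcal B_N)=\mathrm e^{-o(m)}$. Also $Q\to B$. Thus the first two quantities tend to zero. We show that the last two exceed $\varepsilon$ only with exponentially small probability, which is a contradiction.

Write $\mathbf X=\Gamma+E$, where $E=\Pi\mathbf sW^T-nn^T\Gamma$. Since $r=O(\tau)$, we have $|\Gamma^Tn|+\|E\|\le C\sqrt m$ outside probability $\mathrm e^{-m}$. By (15), Chevet's inequality and Gaussian concentration,
$$\|\mathbf X^TH\mathbf X-(\operatorname{tr}H)I\|=o(1)\quad\text{if}\quad\sqrt m\|H\|_F+m\|H\|\to0,$$
outside probability $C\mathrm e^{-m}$. Taking $H=D$ gives $\mathbf X^TD\mathbf X=JI+o(1)$.

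Next, $\mathbf R=2\mathbf X^TH_0\mathbf X$, where $H_0=\operatorname{diag}(q(e_i)/N)-(k_{ij}/N^2)$ is a graph Laplacian. By (14), $\|H_0\|\le C/N$. Also $\operatorname{tr}H_0=V-O(1/(N\sigma))\to U$. Hence $\mathbf R=2UI+o(1)$.

Lemma 4(c) gives $\|G^{1/2}E\|\le r|G^{1/2}\mathbf s|+C\sqrt m|G^{1/2}n|=o(1)$. Moreover, $\mathbb E\|G^{1/2}\Gamma\|\to\sqrt\Lambda$. The upper bound is Chevet's inequality with Lemma 4(b), and the lower bound follows by testing the top eigenvector of $G$. By Gaussian concentration, $\|\mathbf X^TG\mathbf X\|$ is within $\varepsilon/2$ of $\Lambda$ outside probability $\mathrm e^{-cm}$. Since $\lambda_{\min}(M)=J-\|\mathbf X^TG\mathbf X\|+o(1)$, we have the contradiction.

Take $\beta'$ from Lemma 3 and $\varepsilon<J-\Lambda$. W.h.p., every zero of $-\nabla V$ in $|W|\le\beta'$ has $M\succ0$, and hence index $+1$. The field points outward on the boundary, so its degree is one. There is therefore exactly one zero. Lemma 3(i) makes it the unique global maximizer, and Lemma 1 gives convergence. Since $\varepsilon$ was arbitrary, (22) follows, with the help of (6). □

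### 3.5. Below the Critical Bandwidth

**Theorem 2.** *Assume (A1), (A2) and $\sigma/\sigma_c\to\theta\in(0,1)$, and fix $\beta>0$. W.h.p., the algorithm converges from every point of the ball $|W|\le\beta$ to a fixed point in that ball. The limit is attracting for almost every initial point. Every global maximizer of $V$ is also an attracting fixed point in the ball. Every attracting fixed point in the ball satisfies*

$$\|\hat p'-p'\|^2>\theta^{-2}J_0.\tag{23}$$

*Moreover, for each $\varepsilon>0$ there is $\theta_1=\theta_1(p,\varepsilon)<1$ with the following property. If $\theta\in(\theta_1,1)$, then w.h.p. all these attracting fixed points satisfy*

$$\big|\,\|\hat p'-p'\|^2-J_0\big|\le\varepsilon,\qquad \Big|\,|W|^2-\frac mN\frac{B_0}{J_0^2}-\sigma_c^2\Big|\le\varepsilon\frac mN.\tag{24}$$

**Proof.** Lemmas 3, 4 and 6 show that, w.h.p., all fixed points in $|W|\le\beta'$ have $r\le\tau^{1/3}$, $\psi\ne0$ and $\det M\ne0$. The statements about limits and maximizers follow from Lemmas 1 and 3.

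Here $\Lambda=J/\theta^2>J$. Consider any limits $(a,S,y)$ supplied by Lemma 7 for sets $\mathcal B_N\subset\{M\succeq0\}$. By (19), $\mathbb P_{W_N,e_N}(M_\perp\succeq0)\ge\mathrm e^{-Cm}$. By Lemma 4 and interlacing, the $k$ smallest eigenvalues of $m\Pi(D-G)\Pi$ tend to $-\Lambda$ for every fixed $k$.

Lemma 5(ii) now gives $J+a\ge2S$ and $\zeta\ge\Lambda>J$. In particular $a>0$, so $S>0$ by (19). Lemma 8 gives $S^2/\zeta>J$. It follows that $a=\zeta-J+S^2/\zeta>\zeta$, and that $J$ lies below both roots of $z^2-(J+a)z+S^2$. Thus

$$a>\Lambda,\qquad Ja<S^2\le\Lambda a,\qquad J+a\ge2S,\qquad \Theta\ge\tfrac12(y-1-\log y).\tag{25}$$

Along the chosen sequence, $\|\hat p'-p'\|^2\to a$. Taking $\mathcal B_N=\{M\succeq0,\ \|\hat p'-p'\|^2\le\Lambda\}$ therefore gives a contradiction, and this proves (23).

Now let $\theta\uparrow1$ in (25). Jensen's inequality gives $\Theta\le\log(1+a/J)-a/(2\Lambda)$, so the solutions remain in a compact set. Any cluster point has $S^2=Ja$ and $a\ge J$, so its roots are $J$ and $\zeta=a$. Lemma 8 excludes $a>J$. Hence $a=S=J$, and (21) gives $\Theta=0$ and $y=1$. All solutions of (25) therefore tend uniformly to $(J,J,1)$.

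It remains to compute $Q$. Put $F=\kappa_\sigma*\delta'$. Let $\varpi$ be the normalized power spectrum of $\delta'$, in the variable $\xi=\sigma\times\text{frequency}$. Then
$$S^2=\tau^2\int F'^2p_r+o(1)\le\Lambda a\int\xi^2\mathrm e^{1-\xi^2}d\varpi+o(1).$$
With (25), this gives $\int(1-\xi^2\mathrm e^{1-\xi^2})d\varpi\le1-\theta^2+o(1)$. So the ripples concentrate near $|\xi|=1$, that is, at period $2\pi\sigma$.

Taylor's theorem gives $(1-u)^2\mathrm e^{-u}\le2(1-u\mathrm e^{1-u})$ for $u\ge0$. Hence $\|F+\sigma^2F''\|^2\le2a(1-\theta^2)+o(1)$. Integrating by parts,
$$\sigma^2\int F'^2p_r=\int F^2p_r-\int F(F+\sigma^2F'')p_r-\sigma^2\int FF'p_r'.$$
The last term is $O(\sigma)$. Lemma 4(a) now yields
$$Q=B+\frac{\sigma^2}{\tau^2}S^2+O\big(a\sqrt{1-\theta^2}\big)+o(1),$$
with an implied constant depending only on $p$. Thus the limit of $r^2/\tau^2=yQ/J^2$ approaches $B/J^2+\sigma_c^2/\tau^2$ as $\theta\uparrow1$. To finish, apply Lemma 7 to the set where $M\succeq0$ and (24) fails. □

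### 3.6. Far Below the Critical Bandwidth

Lemma 6 bounds the number of fixed points only from above. We now construct them directly.

**Theorem 3.** *Assume (A1) and (A2). There is $\theta_0=\theta_0(p)>0$ such that, if $\sigma/\sigma_c\to\theta\in(0,\theta_0)$, then w.h.p. there are at least $\theta^{-m/4}$ attracting fixed points with $|W|\le2\sqrt{m/N}$.*

**Proof.** Put $h=\log(\tau/\sigma)=\log(1/\theta)+O(1)$, which we take large. In this proof, constants $C$ depend only on $p$, and $o(\cdot)$ refers to $N\to\infty$ at fixed $\theta$. All weight vectors lie in $|W|\le2\tau$. We write $\delta_W$ for $\delta$ at $W$.

*Step 1: Reduction to $\delta$.* We have
$$V=\|\hat p-p_\sigma\|^2+\frac2N\sum_ip_{\sigma\sqrt2}(e_i)-\|p_\sigma\|^2.$$
Expand the sum at $W=0$. Its gradient is conditionally Gaussian given $v$ and has norm at most $C\tau$ w.h.p. Its Hessian is bounded by $C\|\mathbf X\|^2/N$. Also $\|\bar p-p_\sigma\|\le Cr^2$. Hence, w.h.p., there is a number $V_0$ independent of $W$ such that

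$$\big|V(W)-V_0-\|\delta_W\|^2\big|\le C\tau^2.\tag{26}$$

*Step 2: Continuity.* For two weight vectors at distance $\lambda\sigma$, apply (8) to the increment of $\delta$. We may take $\nu=C\lambda$, $\mathbb E\|\xi\|^2\le C\lambda^2/\sigma$ and $b=C\sigma^{-1/2}$.

Fix $\varepsilon\in(0,1/4)$. Chain along nets of mesh $\lambda\sigma$, with $\lambda=\varepsilon2^{-j}$, until $\lambda\le\tau^3$. Their logarithmic sizes are at most $Cm(h+\log(2/\lambda))$. The first and third terms of (8) sum to $o(\tau)$, and the final discretization error is also $o(\tau)$. Summing the second terms gives, w.h.p.,

$$\|\delta_W-\delta_{W'}\|\le C\varepsilon\tau\sqrt{h+\log(2/\varepsilon)}\qquad\text{for all }|W-W'|\le\varepsilon\sigma.\tag{27}$$

*Step 3: Decorrelation.* Let $g(x)=\kappa_1(x)\cos(x/\sigma)$ and $\phi=\kappa_\sigma*g$. Then $\|g\|\le1$, $|\phi|\le1$ and $\|\phi-\mathrm e^{-1/2}g\|\to0$. Uniformly in $W$,
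$$\mathbb E\phi(e_1)\to0,\qquad \mathbb E\phi(e_1)^2\to\nu_0^2:=\frac1{2\mathrm e}\int\kappa_1^2p.$$

Let $e_1'$ be the error at $W'$, and put $z=X(1)^T(W'-W)$. For $u\in L^2$, substituting $t=e_1'$ gives
$$\mathbb E\big[\kappa_1(e_1)\mathrm e^{\mathrm ie_1/\sigma}u(e_1')\big]=\int u(t)\mathrm e^{\mathrm it/\sigma}\,\mathbb E\big[\kappa_1(t+z)\,p(t+X(1)^TW')\,\mathrm e^{\mathrm iz/\sigma}\big]dt.$$
Dropping the shifts in $\kappa_1$ and $p$ costs $O(\tau)\|u\|$. The remaining expectation contains the factor $\exp(-|W-W'|^2/2\sigma^2)$. So there is $\ell=\ell(\varepsilon,p)\ge1$ such that, for large $N$,

$$|\mathbb E\,\phi(e_1)u(e_1')|\le\varepsilon\nu_0^2\|u\|\qquad\text{whenever }|W-W'|\ge\ell\sigma.\tag{28}$$

*Step 4: A high point in each cell.* A *cell* is a ball of radius $r_0=\sqrt{\sigma\tau}$ centred in $|W|\le\tau$. For large $h$, a cell contains an $\ell\sigma$-separated set $\mathcal P$ with $\lfloor\mathrm e^{mh/4}\rfloor$ points. Put
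$$Y(W)=\langle\delta_W,g\rangle=\frac1N\sum_i\big(\phi(e_i)-\mathbb E\phi(e_i)\big).$$

We compare $(\sqrt NY(W))_{W\in\mathcal P}$ with the Gaussian vector of the same covariance. Apply Lindeberg's method to the smooth maximum $\lambda^{-1}\log\sum_W\exp(\lambda x_W)$, with $\lambda=\sqrt m\,\tau^{-1/3}\le\sqrt N$. Its third derivative along a summand $z$ is at most $C\lambda^2\sum_W\pi_W(t)|z_W|^3$, where $\pi(t)$ denotes the Gibbs weights after adding $tz$. By Jensen's inequality, for $0\le t\le1$,
$$\pi_W(t)\le\pi_W(0)\mathrm e^{\lambda|z_W|}\sum_{W'}\pi_{W'}(0)\mathrm e^{\lambda|z_{W'}|}.$$
Since $\pi(0)$ is independent of $z$, each replacement costs at most $C\lambda^2N^{-3/2}$. The expected maxima therefore differ by at most $C\lambda^2/\sqrt N+mh/\lambda=o(\sqrt m)$.

By (28) and the Sudakov–Fernique inequality, the expected Gaussian maximum is at least $\nu_0\sqrt{(1-\varepsilon-o(1))mh/2}$. The maximum of $\sqrt NY$ has fluctuations of order at most one, by bounded differences. Thus, w.h.p., some $W\in\mathcal P$ satisfies

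$$\|\delta_W\|^2\ge Y(W)^2\ge(1-2\varepsilon)\nu_0^2\tau^2h/2.\tag{29}$$

*Step 5: A barrier around that point.* For each $W\in\mathcal P$, take an $\varepsilon\sigma$-net of the sphere $|W'-W|=\ell\sigma$, with at most $(3\ell/\varepsilon)^m$ points. Apply (8) in $\mathbb R\oplus L^2$ to
$$\xi_i=\big(\phi(e_i)/\nu_0,\ \kappa_\sigma(\cdot-e_i')/\|p\|_\infty^{1/2}\big).$$
By (28) and $\nu_0^2\le\|p\|_\infty$, we may take $\nu^2=1+\varepsilon+o(1)$. A union bound with $x=m(h/4+\log(3\ell/\varepsilon)+1)$ shows that, for large $h$, w.h.p. all these pairs satisfy
$$\frac{Y(W)^2}{\nu_0^2}+\frac{\|\delta_{W'}\|^2}{\|p\|_\infty}\le(1+2\varepsilon)\frac{\tau^2h}2.$$

For the point in (29), subtraction and (27) give $\|\delta_{W'}\|^2\le C\varepsilon\tau^2h$ on the whole sphere. Choose $\varepsilon$ small, and then $h$ large. By (26) and (29), $V(W)$ exceeds the maximum of $V$ on the sphere. So $V$ has a local maximum within $2r_0$ of the centre of the cell.

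*Step 6: Counting.* We can choose at least $(\tau/5r_0)^m=\mathrm e^{m(h/2-\log5)}$ cells whose centres are $5r_0$-separated. For small $\theta$, this number is at least $2\theta^{-m/4}$. Each cell fails with probability $o(1)$, uniformly. By Markov's inequality, at least half succeed w.h.p. Their local maxima are distinct. They are nondegenerate by Lemmas 4 and 6, and hence attracting. □

## 4. Illustrative Example

Table 1 evaluates (1), (22) and (24) for three noise laws of unit scale. The entries are limits given by the theorems, with $N\to\infty$ first and then $\sigma/\sigma_c\to1$. They are not simulation results.

**Table 1.** Squared critical bandwidth and squared weight error, in units of $m/N$.

| Noise | $\sigma_c^2$ | Error just above $\sigma_c$ | Error just below $\sigma_c$ |
|---|---|---|---|
| Gaussian | $2\sqrt2/\mathrm e\approx1.04$ | $8/(3\sqrt3)\approx1.54$ | $2.58$ |
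| Logistic | $15/(2\mathrm e)\approx2.76$ | $30/7\approx4.29$ | $7.04$ |
| Cauchy | $4/\mathrm e\approx1.47$ | $5/2$ | $3.97$ |

For Gaussian noise with standard deviation $\varsigma$, we have $\sigma_c\approx1.02\,\varsigma\sqrt{m/N}$. Crossing this value raises the squared error by about 68%. For $\sigma\to0$ in the range of Theorem 1, the local rate satisfies
$$1-\varrho\sim\frac{\sigma^2-\sigma_c^2}{\varsigma^2},$$
so the iteration slows down as the threshold is approached from above.

For comparison, take standard Gaussian inputs. Keeping only the term $|d(i)-d(j)|^2\|X_{ij}\|_1^2$ in Equation (23) of [4] shows that the sufficient condition there needs $\sigma$ to be at least of order $m^{5/4}$. That condition applies to arbitrary data. Under (A1) and (A2), Theorem 1 reaches its conclusion at bandwidths that tend to zero.

## 5. Conclusion

For independent Gaussian inputs, noise satisfying (A1) and $N^{1/3}\ll m\ll N$, the fixed-point MEE algorithm has an explicit critical bandwidth. Above it, any fixed ball around the true weights contains a single fixed point, which is the global entropy minimizer. Below it, the iteration still converges, but from almost every initial point it reaches a solution that imprints a spurious pattern on the errors. The global minimizer has the same defect, so a better optimizer would not remove it. The weight error jumps at the threshold, and at a small enough fraction of the threshold there are exponentially many attracting solutions.

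We have not determined the number of fixed points for $\theta_0\le\theta<1$, although Theorem 2 constrains every attracting one in that range. The critical window $\sigma/\sigma_c\to1$ and the case of non-Gaussian or serially dependent inputs are also not covered.
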